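\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,cite}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}

\title{Metric Entropy and the Asymptotic Enumeration of Higher-Dimensional Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $p_d(n)$ of $d$-dimensional partitions of $n$. We prove that $n^{-d/(d+1)}\ln p_d(n)$ converges to a constant $\gamma_d$ in every dimension, and that a uniformly random partition has a limit shape. Both statements are classical for ordinary and plane partitions, where product formulas are available. We then determine the growth constant in high dimension: $\gamma_d\to e\ln 2=1.884\ldots$ as $d\to\infty$. The proofs treat partitions as the elements of a net for a class of Lipschitz functions, obtained by interpolating lattice values with spike functions, and estimate the local entropy of this class.
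\end{abstract}

\section{Introduction}
A $d$-dimensional partition of $n$ is an array of nonnegative integers, indexed by $\N_0^d$, that is non-increasing in each index and sums to $n$. The number $p_d(n)$ of such arrays also counts the monomial ideals of colength $n$ in $d+1$ variables and the lower sets of size $n$ used in multivariate polynomial approximation. For $d=1,2$, the product formulas of Euler and MacMahon show that
\begin{equation}\label{eq:gamma}
\gamma_d:=\lim_{n\to\infty}\frac{\ln p_d(n)}{n^{d/(d+1)}}
\end{equation}
exists, with $\gamma_1=\pi\sqrt{2/3}$ \cite{HR} and $\gamma_2=3(\zeta(3)/4)^{1/3}$ \cite{Wright}. MacMahon's conjectured product formula fails for $d\ge3$ \cite{Atkin}. Three basic questions thus arise: does the limit \eqref{eq:gamma} exist, does a typical partition have a definite shape, and how does the growth rate depend on $d$?

In the present paper, we answer the first two questions affirmatively for all $d$, and the third asymptotically. Specifically, we show that
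\begin{equation}\label{eq:intro}
\alpha_d\le\gamma_d\le\alpha_d\exp\Big(\frac{C\ln^4(d+1)}{d+1}\Big),
\qquad \alpha_d:=\frac{(d+1)\ln2}{((d+1)!)^{1/(d+1)}},
\end{equation}
with a universal constant $C$. Hence $\gamma_d\to e\ln2$. Moreover, $\gamma_d<2e\ln2<3.77$ for every $d$.

Our starting point is the construction used by Pan, Hutter, and B\"olcskei \cite{PHB} to compute the metric entropy of Lipschitz fading-memory systems. Building on \cite{KT,Yarotsky}, they quantize a Lipschitz functional on a lattice, interpolate the values by spike functions, and count the resulting net by traversing the lattice at a bounded cost per site. For \emph{monotone} Lipschitz functions this construction loses nothing: the net is at the same time a packing, and its elements are precisely the boundaries of stacks of unit cubes. Counting partitions therefore amounts to determining the metric entropy of a class of functions under a volume constraint.

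\textit{Related work.}
Bhatia, Prasad, and Arora \cite{BPA} showed that $\ln p_d(n)$ has order $n^{d/(d+1)}$. The dependence of the constants on $d$ was studied in \cite{DPSTT,Oganesyan,Yel}. Yeliussizov \cite{Yel} bounded the lower limit in \eqref{eq:gamma} from below by $\alpha_d$ and the upper limit from above by a quantity linear in $d$. For $d\ge7$ this refutes the conjecture \cite{MR,BGP} that MacMahon's formula gives the correct growth rate. Oganesyan \cite{Oganesyan} obtained the dimension-free upper bound $7200$, valid for $n$ above an explicit threshold. Simulations suggest $\gamma_3\approx1.822$ \cite{DG}. Limit shapes are known for $d=1$ \cite{Vershik} and $d=2$ \cite{CK,OR}. We are not aware of an earlier proof of convergence in \eqref{eq:gamma}, or of a limit shape, for any $d\ge3$, nor of an upper bound asymptotic to $\alpha_d$.

Several of our tools have a history. Variational principles for height functions on bounded domains go back to \cite{CKP} and are available in all dimensions \cite{Sheffield,Lammers,LT}; Lammers \cite{Lammers} treats the stepped surfaces considered here. The local counting in Section~\ref{sec:count} follows this scheme. We prove the version we need, together with the tail estimate that the unbounded domain requires. The Wulff construction for entropy maximization is due to Shlosman \cite{Shlosman}. The upper bound in \eqref{eq:intro} rests on a bound for the number of antichains in an arbitrary finite subset of $\Z^{d+1}$ in terms of its coordinate projections (Lemma~\ref{lm:many}). Its proof uses the Kleitman--Winston algorithm \cite{KW}; for such container arguments in the Boolean lattice and in grids, see \cite{BTW,FRT}.

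\textit{Organization of the paper.}
Section~\ref{sec:setup} translates partitions into Lipschitz functions. Section~\ref{sec:local} defines and bounds the local entropy, and Section~\ref{sec:count} counts the partitions close to a given shape. The growth constant and the limit shape are obtained in Section~\ref{sec:limit}, and \eqref{eq:intro} is proved in Section~\ref{sec:high}.

\textit{Notation.}
Throughout, $d\ge1$ and $k:=d+1$. We write $\N_0=\{0,1,\dots\}$ and $\one$ for the all-ones vector. Inequalities between vectors and rounding of vectors are componentwise. The symbol $|\cdot|$ denotes the cardinality of a finite set and the Lebesgue measure of other sets. Cubes are closed and axis-parallel. The letter $C$ stands for universal constants and $C_d$ for constants depending on $d$ only; both may change from line to line. For $a,b\ge0$, we put $H(a,b):=(a+b)\ln(a+b)-a\ln a-b\ln b$. This function is continuous, homogeneous of degree one, non-decreasing in each argument, and zero if $ab=0$. We have $\ln\binom{a+b}{a}\le H(a,b)$ for integers $a,b$, and Gibbs' inequality reads
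\begin{equation}\label{eq:gibbs}
H(a,b)\le au+bv\qquad\text{whenever } e^{-u}+e^{-v}\le1.
\end{equation}

\section{Problem setup and height functions}\label{sec:setup}
\subsection{Partitions as Lipschitz functions}
We identify an array with the set of cells below its graph.

\begin{definition}
A subset $D$ of a partially ordered set is a down-set if $y\le y'\in D$ implies $y\in D$. A $d$-dimensional partition is a finite down-set $\lambda$ of $\N_0^k$, and $p_d(n)$ is the number of partitions with $|\lambda|=n$.
\end{definition}

We view partitions along the main diagonal. A point $y=(y_0,\dots,y_d)\in\R^k$ will also be written as $(x,t)\in\R^d\times\R$, where
\[
t=y_0,\qquad x_i=y_0-y_i\quad(1\le i\le d).
\]
This change of coordinates preserves volume and the integer lattice. With $\rho(x):=\max\{0,x_1,\dots,x_d\}$, the order becomes
\begin{equation}\label{eq:order}
y\le y'\iff t'-t\ge\rho(x'-x),
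\end{equation}
and the orthant $[0,\infty)^k$ becomes $\{t\ge\rho(x)\}$. The function $\rho$ is the support function of the simplex
\[
\Delta:=\{s\in[0,1]^d: s_1+\dots+s_d\le1\}.
\]
For $s\in\Delta$, we set $s_0:=1-s_1-\dots-s_d$ and $\langle s,y\rangle:=\sum_{i=0}^ds_iy_i=t-s\cdot x$. The numbers $s_0,\dots,s_d$ in increasing order are denoted by $s_{(1)}\le\dots\le s_{(k)}$.

\begin{definition}
For $A\subset\R^d$, let $\cL(A)$ be the set of functions $f:A\to\R$ with
\[
f(x)-f(x')\le\rho(x-x')\qquad\text{for all }x,x'\in A.
\]
A height function on $A\subset\Z^d$ is an integer-valued element of $\cL(A)$.
\end{definition}

The class $\cL(\R^d)$ consists of the functions that are non-decreasing in each variable and $1$-Lipschitz for $\|\cdot\|_\infty$. It is closed under maxima, and gradients of its elements lie in $\Delta$. By \eqref{eq:order}, $f\in\cL(\R^d)$ if and only if $D_f:=\{(x,t):t<f(x)\}$ is a down-set of $\R^k$. Likewise, $h:\Z^d\to\Z$ is a height function if and only if $D_h:=\{(x,t)\in\Z^k:t<h(x)\}$ is a down-set of $\Z^k$.

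As $\rho$ is subadditive and integer-valued on $\Z^d$, the restrictions of $\lfloor f\rfloor$ and $\lceil f\rceil$ to $\Z^d$ are height functions for every $f\in\cL(\R^d)$. For the same reason, every height function $h$ on a nonempty set $A$ extends to one on $\Z^d$ through
\begin{equation}\label{eq:ext}
x\mapsto\min_{x'\in A}\big(h(x')+\rho(x-x')\big).
\end{equation}
Finally, the relation
\[
\lambda=\{(x,t)\in\Z^k:\rho(x)\le t<h_\lambda(x)\}
\]
is a bijection between partitions and height functions $h_\lambda\ge\rho$ on $\Z^d$ for which $\sum_x(h_\lambda(x)-\rho(x))$ is finite. This sum equals $|\lambda|$.

\subsection{Spike interpolation and lattice traversal}
As in \cite[Section 3]{PHB}, we interpolate functions on $\Z^d$ according to
\[
(Ih)(x):=\sum_{z\in\Z^d}h(z)\,\phi(x-z),
\]
with the spike function
\[
\phi(x):=\max\big\{1+\min\{0,x_1,\dots,x_d\}-\max\{0,x_1,\dots,x_d\},\,0\big\}.
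\]
Note that $Ih=h$ on $\Z^d$.

\begin{lemma}\label{lm:spike}
\begin{enumerate}
\item[(i)] For every height function $h$ on $\Z^d$, we have $D_{Ih}=\{y\in\R^k:\lfloor y\rfloor\in D_h\}$, and hence $Ih\in\cL(\R^d)$.
\item[(ii)] For every partition $\lambda$, we have $Ih_\lambda\ge\rho$, and the region $\{\rho(x)\le t<Ih_\lambda(x)\}$ is the diagram $\lambda+[0,1)^k$. In particular, $\int(Ih_\lambda-\rho)=|\lambda|$.
\item[(iii)] For every $f\in\cL(\R^d)$, we have $f\le I\lceil f\rceil\le f+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $U:=\{y:\lfloor y\rfloor\in D_h\}$ is a down-set. For $j\in\Z$ and $u\in[0,1)$, rounding down the $y$-coordinates of $(x,j+u)$ yields $(\lceil x-u\one\rceil,j)$. Thus $(x,j+u)\in U$ if and only if $j<h(\lceil x-u\one\rceil)$. It follows that $U$ meets each line $x=\text{const}$ in a half-line with a finite endpoint $f(x)$. The endpoint is excluded, since the floor function is right-continuous. Hence $U=D_f$ and $\lceil f(x)-u\rceil=h(\lceil x-u\one\rceil)$. Integration over $u$ gives
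\[
f(x)=\int_0^1h(\lceil x-u\one\rceil)\,du.
\]
The set of $u\in[0,1)$ with $\lceil x-u\one\rceil=z$ has measure $\phi(x-z)$, so $f=Ih$. This proves (i). Applying (i) to $\rho$ and to $h_\lambda$ gives (ii).

For (iii), let $h=\lceil f\rceil$, so that $D_h=D_f\cap\Z^k$. Since $y-\one\le\lfloor y\rfloor\le y$, part (i) yields $D_f\subset D_{Ih}\subset D_{f+1}$.
\end{proof}

By (iii), the functions $Ih-\frac12$ form a $\frac12$-net for $\cL(\R^d)$ in the uniform metric, while any two of them are at distance at least $1$. This is the sense in which counting height functions is a metric-entropy problem. The next result is the traversal bound of \cite{KT,PHB} for this net.

\begin{lemma}\label{lm:path}
Let $B\subset\Z^d$ be a finite product of intervals and $\emptyset\ne A\subset B$. A height function on $A$ has at most $2^{|B\setminus A|}$ extensions to a height function on $B$.
\end{lemma}
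\begin{proof}
Take a nearest-neighbor path that visits all of $B$ and starts in $A$. As $h(x+e_i)-h(x)\in\{0,1\}$, each newly visited site of $B\setminus A$ admits at most two values.
\end{proof}

We call $f\in\cL(\R^d)$ a \emph{shape} if $f\ge\rho$ and $\vol(f):=\int(f-\rho)<\infty$, and we let $\cK$ be the set of shapes with $\vol(f)\le1$. By Lemma~\ref{lm:spike}, the rescaled partition
\[
f_{\lambda,L}(x):=L^{-1}(Ih_\lambda)(Lx)
\]
belongs to $\cK$ whenever $|\lambda|\le L^k$.

\begin{lemma}\label{lm:compact}
If $f$ is a shape, then $g:=f-\rho$ is non-increasing along rays from the origin and tends to zero at infinity. The set $\cK$ is compact in the uniform metric.
\end{lemma}
\begin{proof}
For $\beta\ge1$, we have $f(\beta x)-f(x)\le\rho((\beta-1)x)=\rho(\beta x)-\rho(x)$, which is the monotonicity. The $y$-coordinates of $(x,f(x))$ are all at least $g(x)$, and one of them is at least $\|x\|_\infty$. The box $\prod_i[0,y_i)$ lies in $D_f$, so
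\[
g(x)^d\max\{g(x),\|x\|_\infty\}\le\vol(f).
\]
This gives boundedness and decay, uniformly over $\cK$. Compactness follows from the Arzel\`a--Ascoli theorem and Fatou's lemma.
\end{proof}

\section{Local entropy of height functions}\label{sec:local}
We now measure how many net elements lie near a hyperplane.

\begin{definition}
Let $B_m:=\{0,\dots,m-1\}^d$. For $s\in\Delta$ and $\eta>0$, let $A(m,s,\eta)$ be the number of height functions $h$ on $B_m$ with $|h(x)-s\cdot x|\le\eta m$ for all $x\in B_m$. The local entropy at slope $s$ is
\[
\sigma(s):=\inf_{\eta>0}\ \limsup_{m\to\infty}\ m^{-d}\ln A(m,s,\eta),
\]
and the entropy of a shape $f$ is $\cE(f):=\int_{\R^d}\sigma(\nabla f(x))\,dx$.
\end{definition}

\begin{lemma}\label{lm:basic}
The function $\sigma$ is upper semicontinuous and takes values in $[0,\ln2]$. For $\bar s:=\one/k$, we have $\sigma(\bar s)\ge(\ln2)/k$.
\end{lemma}
\begin{proof}
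If $\|s-s'\|_1\le\eta$, then $A(m,s',\eta)\le A(m,s,2\eta)$, which gives semicontinuity. The function $\lfloor s\cdot x\rfloor$ shows that $A(m,s,\eta)\ge1$ for $\eta m\ge1$, and Lemma~\ref{lm:path} gives $A(m,s,\eta)\le(2\eta m+1)2^{m^d}$.

The union of $\{y\in\Z^k:\sum_iy_i<0\}$ with any subset of $\{y\in\Z^k:\sum_iy_i=0\}$ is a down-set, and its height function is within $1$ of $\bar s\cdot x$. Since $\sum_iy_i=kt-\sum_ix_i$, this leaves a free binary choice at each $x$ for which $k$ divides $\sum_ix_i$. There are $(1/k+o(1))m^d$ such points in $B_m$.
\end{proof}

Upper bounds on $\sigma$ will come from counting antichains, that is, sets of pairwise incomparable points. For a finite set $P\subset\Z^k$, let $N(P)$ be the number of antichains in $P$, and let $\ell_i(P)$ be the number of lines parallel to the $y_i$-axis that meet $P$. We refer to these as $i$-lines.

\begin{lemma}\label{lm:two}
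Let $i\ne i'$. The set $P$ contains at most $\binom{\ell_i(P)}{q}\binom{\ell_{i'}(P)}{q}$ antichains of size $q$. Consequently, $\ln N(P)\le H(\ell_i(P),\ell_{i'}(P))$.
\end{lemma}
\begin{proof}
An antichain of size $q$ meets exactly $q$ of the $i$-lines and $q$ of the $i'$-lines. It is determined by these lines, because within each plane parallel to the two axes it must match its $y_i$-values in increasing order with its $y_{i'}$-values in decreasing order. The second claim follows by summing over $q$ with Vandermonde's identity.
\end{proof}

When $\ell_i(P)=\ell_{i'}(P)=M$, Lemma~\ref{lm:two} allows two bits per line. The following result, on which the high-dimensional limit rests, shows that about one bit suffices if there are many directions with at most $M$ lines. The size of $P$ does not enter.

\begin{lemma}\label{lm:many}
Let $2\le j\le k$, and let $M\ge j$ be an integer. If $\ell_i(P)\le M$ for at least $j$ values of $i$, then
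\[
\ln N(P)\le\Big(\ln2+\frac{C\ln^2j}{j}\Big)M.
\]
\end{lemma}
\begin{proof}
For $j$ below any universal threshold, the claim follows from Lemma~\ref{lm:two}. We therefore take $j$ large and fix $j$ directions as in the statement.

\textit{Step 1: Large subsets contain many comparable pairs.}
Let $S\subset P$ and $r:=|S|/M$. The degree of $v\in S$ is the number of other points of $S$ comparable with $v$. We claim that the average degree is at least
\begin{equation}\label{eq:degree}
j(r-1)\quad\text{in all cases},\qquad\text{and}\qquad j^2r^2/256\quad\text{if }r\ge4.
\end{equation}
By the Cauchy--Schwarz inequality, each direction $i$ contributes at least $|S|^2/M-|S|$ ordered pairs of distinct points on a common $i$-line. Different directions contribute different pairs, which proves the first bound.

For the second, let $q:=\lfloor r/4\rfloor\ge r/8$ and fix two directions $i<i'$. At most $qM\le|S|/4$ points of $S$ have fewer than $q$ points of $S$ below them on their $i$-line. The same holds for points above them on their $i'$-line. Hence there are at least $q^2|S|/2$ triples $u<v<w$ in $S$ with $u,v$ on an $i$-line and $v,w$ on an $i'$-line. The comparable pair $(u,w)$ determines $i$, $i'$, and $v$. The average degree is thus at least $\binom j2q^2\ge j^2r^2/256$.

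\textit{Step 2: Encoding an antichain.}
Fix an enumeration of $P$. Given an antichain $\mathcal A$, start from $S=P$ and $T=\emptyset$, and repeat the following as long as $|S|>(1+1/j)M$. Take the first point $v$ of maximal degree in $S$. If $v\notin\mathcal A$, delete $v$ from $S$. If $v\in\mathcal A$, add $v$ to $T$, and delete from $S$ both $v$ and all points comparable with it.

At termination, $T\subset\mathcal A\subset T\cup S$. Running the procedure on $T$ in place of $\mathcal A$ reproduces every step, so the final set $S$ is determined by $T$.

\textit{Step 3: Counting.}
Consider the steps that add a point to $T$. By \eqref{eq:degree}, such a step increases $1/r$ by at least $j^2/(256M)$ if $r\ge4$, so this happens at most $64M/j^2+1$ times. For $r<4$, such a step multiplies $r-1$ by at most $e^{-j/M}$, which happens at most $(M/j)\ln(3j)+1$ times before termination. As $M\ge j$, we get $|T|\le\tau M$ with $\tau:=C(\ln j)/j\le1/2$. The set $T$ is an antichain, so by Lemma~\ref{lm:two} it has at most
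\[
\Big(\sum_{q\le\tau M}\binom Mq\Big)^2\le\exp\big(2\tau M\ln(e/\tau)\big)
\]
possible values. Each of them is compatible with at most $2^{(1+1/j)M}$ antichains $\mathcal A$, and the claim follows.
\end{proof}

We can now bound the local entropy.

\begin{proposition}\label{pr:sigma}
For all $s\in\Delta$ and $2\le j\le k$,
\begin{align}
\sigma(s)&\le H(s_{(1)},s_{(2)})\le(2\ln2)\,s_{(2)},\label{eq:two}\\
\sigma(s)&\le\Big(\ln2+\frac{C\ln^2j}{j}\Big)s_{(j)}.\label{eq:many}
\end{align}
In particular, $\sigma$ vanishes on the boundary of $\Delta$.
\end{proposition}
\begin{proof}
For $\eta\ge0$, let $\Gamma_\eta:=\{(x,t):x\in[0,1]^d,\ |t-s\cdot x|\le\eta\}$, and put $P:=\Z^k\cap m\Gamma_\eta$. Extend a function $h$ counted by $A(m,s,\eta)$ to $\Z^d$ using \eqref{eq:ext}. Then $D_h\cap P$ is a down-set of $P$ that determines $h$ on $B_m$, and it is in turn determined by the antichain of its maximal elements. Hence $A(m,s,\eta)\le N(P)$.

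Let $v_i(\eta)$ be the volume of the projection of $\Gamma_\eta$ that forgets $y_i$. Counting lattice points in this convex set gives $\ell_i(P)\le(v_i(\eta)+o(1))m^d$ as $m\to\infty$. On $\Gamma_0$, we have $y_0=s\cdot x$ and $y_l=s\cdot x-x_l$ for $l\ge1$. The linear map $x\mapsto(y_l)_{l\ne i}$ has determinant $\pm s_i$, so $v_i(\eta)\to v_i(0)=s_i$ as $\eta\to0$. Now apply Lemmata~\ref{lm:two} and \ref{lm:many} to the directions with the smallest $s_i$, and let first $m\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Counting partitions near a given shape}\label{sec:count}
A partition of size $L^k$ may extend much farther than $L$ along the coordinate hyperplanes. We first need to know that these remote parts carry little entropy.

\begin{lemma}\label{lm:tail}
Let $R,L\ge1$. As $\lambda$ ranges over the partitions with $|\lambda|\le L^k$, the set $\lambda\setminus[0,RL)^k$ takes at most $\exp(C_dR^{-1/2}L^d)$ values.
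\end{lemma}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

Given $f\in\cL(\R^d)$, we call $x$ \emph{regular} if $f$ is differentiable at $x$ and $x$ is a Lebesgue point of $\sigma(\nabla f)$. Almost every point is regular. We write $a_x$ for the tangent affine function of $f$ at $x$.

\begin{proposition}\label{pr:upper}
For every $f\in\cK$ and $\epsilon>0$, there is an $\eta>0$ such that, for all large $L$, at most $\exp((\cE(f)+\epsilon)L^d)$ partitions satisfy $|\lambda|\le L^k$ and $\|f_{\lambda,L}-f\|_\infty\le\eta$.
\end{proposition}
\begin{proof}
Fix $R\ge1$ and $\delta\in(0,1)$, and let $Q:=[-R,R]^d$. For each regular interior point $x$ of $Q$, choose $\eta_x>0$ such that
\[
\ln A(m,\nabla f(x),\eta_x)\le(\sigma(\nabla f(x))+\delta)m^d\quad\text{for all large }m.
\]
Every cube $Q'\subset Q$ centered at $x$ with sufficiently small side $r$ satisfies
\[
\sup_{Q'}|f-a_x|\le\eta_xr/4,\qquad \sigma(\nabla f(x))\,|Q'|\le\int_{Q'}\sigma(\nabla f)+\delta|Q'|.
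\]
By Vitali's covering theorem, finitely many disjoint cubes $Q_\nu$ of this kind cover $Q$ up to measure $\delta$. Denote their sides, slopes, and tolerances by $r_\nu$, $s^\nu$, and $\eta_\nu$, and set $\eta:=\min_\nu\eta_\nu r_\nu/4$.

The cube $LQ_\nu$ contains a lattice translate of $B_{m_\nu}$, where $m_\nu:=\lfloor r_\nu L\rfloor$. If $\|f_{\lambda,L}-f\|_\infty\le\eta$, then $h_\lambda$ is within $\eta_\nu r_\nu L/2$ of a fixed affine function of slope $s^\nu$ on this translate. For large $L$, we have $\eta_\nu r_\nu L/2+1\le\eta_\nu m_\nu$. After translation and subtraction of a fixed integer, the restriction of $h_\lambda$ is therefore among the functions counted by $A(m_\nu,s^\nu,\eta_\nu)$.

At most $(\delta+o(1))L^d$ sites of $\Z^d\cap LQ$ remain, and by Lemma~\ref{lm:path} each costs a factor of at most $2$. The values of $h_\lambda$ on $\Z^d\cap LQ$ determine $\lambda\cap[0,RL)^k$. Together with Lemma~\ref{lm:tail}, this bounds the logarithm of the number of partitions by
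\[
\big(\cE(f)+2\delta|Q|+\delta+C_dR^{-1/2}+o(1)\big)L^d.
\]
It remains to choose $R$ large and then $\delta$ small.
\end{proof}

The definition of $\sigma$ guarantees many patterns only along a subsequence of scales. The matching lower bound holds at all scales because patterns of one fixed size can be placed side by side.

\begin{proposition}\label{pr:lower}
Let $f\in\cL(\R^d)$, let $\Omega\subset\R^d$ be bounded and open, and let $\eta>0$. Put $F(x):=Lf(x/L)$. As $L\to\infty$, there are at least
\[
\exp\Big(\Big(\int_\Omega\sigma(\nabla f)-o(1)\Big)L^d\Big)
\]
height functions $h$ on $\Z^d$ with $|h-F|\le\eta L$ everywhere and $h=\lfloor F\rfloor$ outside $L\Omega$.
\end{proposition}
\begin{proof}
Fix $\delta\in(0,1)$. Let $G$ be the set of regular $x\in\Omega$ with $\sigma(\nabla f(x))>0$. For $x\in G$ and $s=\nabla f(x)$, Proposition~\ref{pr:sigma} gives $\theta:=s_{(1)}>0$. With $z_0:=0$, we then have
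\begin{equation}\label{eq:slack}
\rho(z)-s\cdot z=\sum_{i=0}^ds_i(\rho(z)-z_i)\ge\theta\|z\|_\infty\qquad(z\in\R^d).
\end{equation}

\textit{Step 1: Choice of cubes.}
By Vitali's theorem, $G$ is covered up to measure $\delta$ by finitely many disjoint cubes $Q_\nu\subset\Omega$, with centers $x_\nu\in G$ and sides $r_\nu\le\eta/3$, such that
\[
\sup_{Q_\nu}|f-a_{x_\nu}|\le\theta_\nu\delta r_\nu/8,\qquad
\sigma(s^\nu)\,|Q_\nu|\ge\int_{Q_\nu}\sigma(\nabla f)-\delta|Q_\nu|.
\]
Here $s^\nu:=\nabla f(x_\nu)$ and $\theta_\nu:=s^\nu_{(1)}$. Fix integers $m_\nu\ge4/(\theta_\nu\delta)$, independent of $L$, with
\[
\ln A(m_\nu,s^\nu,\theta_\nu\delta/4)\ge(\sigma(s^\nu)-\delta)m_\nu^d.
\]

\textit{Step 2: Placement of patterns.}
Let $Q'_\nu$ be the cube concentric with $Q_\nu$ of side $(1-\delta)r_\nu$, and let $F_\nu(x):=La_{x_\nu}(x/L)$. Fill $LQ'_\nu$ with blocks $c+B_{m_\nu}$ whose corners $c\in\Z^d$ lie on a grid of spacing $m_\nu+\lceil\delta m_\nu\rceil\le(1+2\delta)m_\nu$. For each block, choose any $h'$ counted by $A(m_\nu,s^\nu,\theta_\nu\delta/4)$ and set $h(x):=h'(x-c)+\lfloor F_\nu(c)\rfloor$. On the blocks we then have
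\begin{equation}\label{eq:close}
|h-F_\nu|\le\theta_\nu\delta m_\nu/2.
\end{equation}
At lattice points outside all cubes $LQ_\nu$, set $h:=\lfloor F\rfloor$.

\textit{Step 3: Consistency.}
We check that $h(x)-h(x')\le\rho(x-x')$ wherever $h$ has been defined. This is clear if both points lie in one block or both lie outside the cubes. If they lie in different blocks of one cube, then $\|x-x'\|_\infty\ge\delta m_\nu$, and the inequality follows from \eqref{eq:slack} and \eqref{eq:close}.

For the other cases, let $x$ lie in a block of $LQ_\nu$ and let $z$ lie on the boundary of $LQ_\nu$. Then $\|x-z\|_\infty\ge\delta r_\nu L/2$ and $|F(z)-F_\nu(z)|\le\theta_\nu\delta r_\nu L/8$. For large $L$, \eqref{eq:slack} and \eqref{eq:close} give
\begin{equation}\label{eq:exit}
h(x)-F(z)\le\rho(x-z)-1,\qquad F(z)-h(x)\le\rho(z-x)-1.
\end{equation}
Now cut the segment between $x$ and $x'$ where it crosses the boundaries of the one or two cubes containing its endpoints. Use \eqref{eq:exit} on the pieces inside these cubes and $F\in\cL(\R^d)$ on the remaining piece. The function $\rho$ is additive along the segment, and the term $-1$ absorbs the rounding at an endpoint outside the cubes. This proves consistency.

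\textit{Step 4: Extension and count.}
Extend $h$ to $\Z^d$ by \eqref{eq:ext}. For large $L$, every point of $LQ_\nu$ is within distance $r_\nu L+1$ of a lattice point outside all cubes. As $h$ and $F$ are $1$-Lipschitz, $|h-F|\le2r_\nu L+3\le\eta L$ on $\Z^d\cap LQ_\nu$. Different choices in Step 2 give different functions, and the logarithm of their number is at least
\[
\Big(\frac{1-\delta}{1+2\delta}\Big)^d\sum_\nu\max\{\sigma(s^\nu)-\delta,0\}\,|Q_\nu|\,L^d-o(L^d).
\]
The sum over $\nu$ is at least $\int_\Omega\sigma(\nabla f)-2\delta|\Omega|-\delta$. Since $\delta$ was arbitrary, the proof is complete.
\end{proof}

\section{Growth constant and limit shape}\label{sec:limit}
It remains to maximize $\cE$ over $\cK$. The candidate is supplied by the Wulff construction \cite{Shlosman}. We set
\[
f_*(x):=\max_{s\in\Delta}\big(\sigma(s)+s\cdot x\big),\qquad V:=\int_{\R^d}(f_*-\rho).
\]
The maximum is attained by Lemma~\ref{lm:basic}. We have $f_*\in\cL(\R^d)$ and $f_*\ge\rho$, and $V$ is the volume of
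\[
W:=\{\rho(x)\le t<f_*(x)\}=\{y\in[0,\infty)^k:\langle s,y\rangle<\sigma(s)\text{ for some }s\in\Delta\}.
\]
Let $y^*_1\ge\dots\ge y^*_k$ be the coordinates of $y$ in decreasing order. By the rearrangement inequality, every $y\in W$ admits an $s\in\Delta$ with
\begin{equation}\label{eq:rearr}
\sum_{j=1}^ks_{(j)}y^*_j<\sigma(s).
\end{equation}
We first verify that $f_*$ is a shape of positive volume.

\begin{lemma}\label{lm:volume}
We have $(\ln2)^k/k!\le V<(2e\ln2/k)^k$. Moreover, every $y\in W$ satisfies $e^{-y_1^*}+e^{-y_2^*}>1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:volume}.
\end{proof}

\begin{lemma}\label{lm:wulff}
We have $\cE(f_*)=kV$. Every $f\in\cK$ satisfies $\cE(f)\le kV^{1/k}$, and equality is possible only for
\[
f_\infty(x):=V^{-1/k}f_*(V^{1/k}x).
\]
\end{lemma}
\begin{proof}
Let $g_*:=f_*-\rho$. Where $f_*$ is differentiable, the maximizer in its definition is $s=\nabla f_*(x)$. Since $\rho=x\cdot\nabla\rho$, it follows that $\sigma(\nabla f_*)=g_*-x\cdot\nabla g_*$ almost everywhere. Along each ray, $g_*$ is Lipschitz and decreases to zero by Lemma~\ref{lm:compact}. Tonelli's theorem thus gives $\int_0^\infty(-g_*')r^d\,dr=d\int_0^\infty g_*r^{d-1}dr$ on each ray, and hence $\cE(f_*)=(1+d)V$.

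Now let $f\in\cK$ and $g:=f-\rho$. Almost everywhere on $\{g=0\}$, the gradient $\nabla f=\nabla\rho$ is a vertex of $\Delta$, so $\sigma(\nabla f)=0$ there. We may therefore assume $g(0)>0$. For $z\in\R^d$, let $R(z)$ be the unique $u>0$ with $g(uz)=u$, and define $R_*$ from $g_*$ in the same way. Substituting $x=uz$ in the region $\{0<u<g(x)\}$ yields
\begin{equation}\label{eq:radial}
\int R^k\,dz=k\vol(f),\qquad\int R_*^k\,dz=kV.
\end{equation}

For $x$ with $g(x)>0$, put $z:=x/g(x)$ and $\beta:=R_*(z)/g(x)$. Then $R(z)=g(x)$ and $g_*(\beta x)=\beta g(x)$, that is, $f_*(\beta x)=\beta f(x)$. By the definition of $f_*$, for almost every such $x$,
\[
\sigma(\nabla f(x))\le f_*(\beta x)-\beta x\cdot\nabla f(x)=\frac{R_*(z)}{g(x)}\big(g(x)-x\cdot\nabla g(x)\big).
\]
On each ray, $r\mapsto\tilde r:=r/g(r)$ is an increasing, locally absolutely continuous bijection from $\{g>0\}$ onto $[0,\infty)$, and $\tilde r^{\,d-1}d\tilde r=g^{-k}(g-rg')\,r^{d-1}dr$. Integrating in polar coordinates and then using H\"older's inequality and \eqref{eq:radial}, we obtain
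\[
\cE(f)\le\int R_*R^d\,dz\le(kV)^{1/k}(k\vol(f))^{d/k}\le kV^{1/k}.
\]
Equality forces $\vol(f)=1$ and $R=V^{-1/k}R_*$ almost everywhere. The regions under $g$ and under $f_\infty-\rho$ then agree up to a null set, and continuity gives $f=f_\infty$.
\end{proof}

This brings us to the first main result.

\begin{theorem}\label{th:limit}
For every $d\ge1$, the limit \eqref{eq:gamma} exists and satisfies
\[
\gamma_d=(d+1)\,V^{1/(d+1)},\qquad \alpha_d\le\gamma_d<2e\ln2.
\]
Furthermore, let $\lambda$ be a uniformly random $d$-dimensional partition of $n$, and let $L=n^{1/(d+1)}$. For every $\epsilon>0$, there is a $c>0$ such that
\[
\mathbb P\big(\|f_{\lambda,L}-f_\infty\|_\infty\ge\epsilon\big)\le\exp\big(-cn^{d/(d+1)}\big)
\]
for all large $n$. Thus the rescaled diagram of $\lambda$ has the limit shape $V^{-1/(d+1)}W$.
\end{theorem}
\begin{proof}
Write $\gamma:=kV^{1/k}$. The stated bounds on this number are those of Lemma~\ref{lm:volume}. Cover the compact set $\cK$ by finitely many of the neighborhoods provided by Proposition~\ref{pr:upper}. Lemma~\ref{lm:wulff} then gives $\limsup_n n^{-d/k}\ln p_d(n)\le\gamma$.

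For the lower bound, let $\tau>0$ and apply Proposition~\ref{pr:lower} with
\[
f:=\max\{\rho,f_*-\tau\},\qquad\Omega:=\{f_*-\rho>2\tau\},\qquad\eta:=\tau.
\]
The set $\Omega$ is bounded by Lemma~\ref{lm:compact}, and $\nabla f=\nabla f_*$ on it. Each resulting function satisfies $\rho\le h\le Lf_*(\cdot/L)$, and $h=\rho$ outside $L\{f_*-\rho>\tau\}$. It hence describes a partition, whose size is at most $(V+o(1))L^k$ by convergence of Riemann sums. Taking $L:=(n/(V+\tau))^{1/k}$, we find
\[
\liminf_{n\to\infty}\ n^{-d/k}\ln\sum_{i\le n}p_d(i)\ge(V+\tau)^{-d/k}\int_\Omega\sigma(\nabla f_*).
\]
As $\tau\to0$, the right-hand side tends to $V^{-d/k}\cE(f_*)=\gamma$. Adding the first missing cell on the $y_0$-axis is an injective operation on partitions, so $p_d$ is non-decreasing and $\sum_{i\le n}p_d(i)\le(n+1)p_d(n)$. This establishes the limit.

Finally, the set of $f\in\cK$ with $\|f-f_\infty\|_\infty\ge\epsilon$ is compact, and $\cE(f)<\gamma$ on it. Apply Proposition~\ref{pr:upper} at each such $f$ with tolerance $(\gamma-\cE(f))/2$, and pass to a finite subcover. The number of exceptional partitions is then at most $\exp(\gamma'L^d)$ for some $\gamma'<\gamma$ and all large $n$. Division by $p_d(n)=\exp((\gamma+o(1))L^d)$ finishes the proof.
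\end{proof}

\begin{remark}
For $d=1$, the local entropy is $H(s,1-s)$, so $f_*(x)=\ln(1+e^x)$ and $V=\pi^2/6$. Theorem~\ref{th:limit} then returns the Hardy--Ramanujan constant and, up to scaling, the curve $e^{-y_0}+e^{-y_1}=1$ of \cite{Vershik}.
\end{remark}

\section{The growth constant in high dimension}\label{sec:high}
The lower bound $\alpha_d$ corresponds to a simplex of cells topped by an arbitrary subset of the next layer. Our second main result says that this simple family attains the growth constant asymptotically as $d\to\infty$. The proof uses \eqref{eq:many} for all $j$ at once.

\begin{theorem}\label{th:high}
There is a universal constant $C$ such that, for all $d\ge1$,
\[
\alpha_d\le\gamma_d\le\alpha_d\exp\Big(\frac{C\ln^4(d+1)}{d+1}\Big).
\]
In particular,
\[
\lim_{d\to\infty}\ \lim_{n\to\infty}\frac{\ln p_d(n)}{n^{d/(d+1)}}=e\ln2.
\]
\end{theorem}
\begin{proof}
In view of Theorem~\ref{th:limit}, it suffices to prove the upper bound for $k\ge3$. By \eqref{eq:two} and \eqref{eq:many}, there is a universal constant $C_0>0$ such that
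\[
s_{(j)}\ge\frac{c_j\,\sigma(s)}{\ln2},\qquad c_j:=\max\Big\{\frac12,\ 1-\frac{C_0\ln^2j}{j}\Big\},\qquad 2\le j\le k.
\]
Inserting this into \eqref{eq:rearr}, where necessarily $\sigma(s)>0$, and recalling Lemma~\ref{lm:volume}, we see that every $y\in W$ satisfies
\begin{equation}\label{eq:region}
e^{-y_1^*}+e^{-y_2^*}>1,\qquad\sum_{j=3}^kc_jy^*_j<\ln2.
\end{equation}
The first condition confines $(y_1^*,y_2^*)$ to a set of area $\int_0^\infty-\ln(1-e^{-u})\,du=\pi^2/6$. For the second, we pass to the gaps $z_j:=y_j^*-y_{j+1}^*\ge0$, with $y_{k+1}^*:=0$. This substitution preserves volume and turns the condition into
\[
\sum_{j=3}^kb_jz_j<\ln2,\qquad b_j:=c_3+\dots+c_j,
\]
which describes a simplex. Accounting for the $k!$ orderings of the coordinates, we obtain
\[
V\le k!\cdot\frac{\pi^2}{6}\cdot\frac{(\ln2)^{k-2}}{(k-2)!\,\prod_{j=3}^kb_j}.
\]

The ratio $b_j/(j-2)$ lies in $[\frac12,1]$ and is at least $1-C(\ln^3j)/j$. Since $-\ln w\le2(1-w)$ on $[\frac12,1]$,
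\[
\prod_{j=3}^kb_j\ge(k-2)!\,\exp\Big(-C\sum_{j=3}^k\frac{\ln^3j}{j}\Big)\ge(k-2)!\,e^{-C\ln^4k}.
\]
Consequently, $V\le4k^4e^{C\ln^4k}(\ln2)^k/k!$. Taking $k$-th roots and multiplying by $k$ proves the upper bound. Stirling's formula gives $\alpha_d\to e\ln2$.
\end{proof}

\section{Conclusion}
Table~\ref{tbl} places our results next to the known values. MacMahon's product formula would give the constant $\frac{d+1}{d}(d\,\zeta(d+1))^{1/(d+1)}$, which tends to $1$. By Theorem~\ref{th:high}, it underestimates the growth constant by a factor that tends to exactly $e\ln2$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Dimension & Growth constant $\gamma_d$ & Source\\ \hline
$d=1$ & $\pi\sqrt{2/3}=2.565\ldots$ & \cite{HR}\\
$d=2$ & $3(\zeta(3)/4)^{1/3}=2.009\ldots$ & \cite{Wright}\\
every $d$ & $(d+1)V^{1/(d+1)}<3.77$ & Theorem~\ref{th:limit}\\
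$d\to\infty$ & $e\ln2=1.884\ldots$ & Theorem~\ref{th:high}\\ \hline
\end{tabular}
\caption{Growth constants of $d$-dimensional partitions.}\label{tbl}
\end{table}

We do not obtain a closed form for $\gamma_d$ at any fixed $d\ge3$, and we do not decide whether it differs from MacMahon's value for $3\le d\le6$. By Theorem~\ref{th:limit}, both are now questions about the local entropy $\sigma$. Our limits are taken first in $n$ and then in $d$; unlike the bounds in \cite{Oganesyan}, they come without an explicit threshold for $n$.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lm:tail}}\label{app:tail}
Split $\N_0^k$ into the boxes $\prod_{i=0}^d\{m_i-1,\dots,2m_i-2\}$, whose sides $m_i$ are powers of two. For such a box $P$, let $m:=\max_im_i$ and $b:=\sum_i\log_2(m/m_i)$, so that $|P|=m^k2^{-b}$. At most $(b+1)^k$ boxes share a given pair $(m,b)$.

If $\lambda$ meets $P$, then it contains the lowest corner of $P$ and therefore has at least $\prod_im_i=|P|$ cells. If $P\not\subset[0,RL)^k$, then $m\ge RL/2$. We thus need to consider only boxes with
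\[
m\ge RL/2\qquad\text{and}\qquad2^{-b}\le(L/m)^k.
\]

A longest direction of $P$ has $m^d2^{-b}$ lines, and any other direction has at most $m^d$ lines. The set $\lambda\cap P$ is a down-set of $P$ and is determined by its maximal elements. By Lemma~\ref{lm:two} and $H(u,v)\le u\ln(e(1+v/u))$, the logarithm of the number of its possible values is at most $m^d2^{-b}(b+2)$.

For the relevant boxes, $2^{-b}\le2^{-b/(2k)}(L/m)^{k-1/2}$. Summing over $b\ge0$ and over the powers of two $m\ge RL/2$ gives a total of at most
\[
\sum_{b\ge0}(b+2)^{k+1}2^{-b/(2k)}\ \sum_mL^{d+1/2}m^{-1/2}\le C_dR^{-1/2}L^d.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lm:volume}}\label{app:volume}
By Lemma~\ref{lm:basic}, $W$ contains the simplex $\{y\ge0:\sum_iy_i<\ln2\}$, which gives the lower bound.

Let $y\in W$, and put $u:=y_1^*$ and $v:=y_2^*+\dots+y_k^*$. Take $s$ as in \eqref{eq:rearr}, and write $a:=s_{(1)}\le b:=s_{(2)}$. By \eqref{eq:two}, we have $au+bv<H(a,b)$, so $a>0$. Now \eqref{eq:gibbs} implies $e^{-u}+e^{-v}>1$. As $y_2^*\le v$, this proves the last assertion of the lemma.

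If $v\ge\ln2$, then $H(a,b)\le(a+b)\ln2$ yields
\[
a(u+v-2\ln2)\le a(u-\ln2)+b(v-\ln2)<0.
\]
Every point of $W$ outside the simplex $\{\sum_iy_i<2\ln2\}$ therefore satisfies
\[
v<\ln2,\qquad2\ln2-v\le u<-\ln(1-e^{-v}).
\]
This planar region is one of the two congruent pieces that remain of $\{u,v\ge0:e^{-u}+e^{-v}>1\}$ after the triangle $\{u+v<2\ln2\}$ is removed. Its area is hence $\pi^2/12-\ln^22<0.72\ln^22$. There are $k$ choices for the largest coordinate, and the sum $v$ of the others has density $v^{k-2}/(k-2)!\le(\ln2)^{k-2}/(k-2)!$. We conclude that
\[
V\le\frac{(2\ln2)^k}{k!}\Big(1+0.72\,\frac{k^2(k-1)}{2^k}\Big)\le3.25\,\frac{(2\ln2)^k}{k!},
\]
since $k^2(k-1)2^{-k}\le25/8$. The upper bound follows from $k!\ge\sqrt{2\pi k}\,(k/e)^k$ and $\sqrt{2\pi k}>3.25$ for $k\ge2$.\qed

\end{document}
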